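# WHICH LOGMOIDS CAN A LOGMOID NETWORK COMPUTE? AN ARITHMETIC CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The learnable Logmoid Activation Unit (LAU), $f(x)=x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$, starts training at Logmoid-1, the member with $\alpha=\beta=1$. We ask when a learned unit can be computed exactly by a finite network of Logmoid-1 neurons with skip connections. This is possible if and only if $1+\alpha$ is a rational power of 2, and three hidden layers then suffice. More generally, a finite set of units containing Logmoid-1 computes exactly those units whose $\ln(1+\alpha)$ lies in the rational span of its own values. Without Logmoid-1 there is a second obstruction, which is a congruence. For instance, the unit $\alpha=1$ can be built from $\alpha=2$ and $\alpha=3$ together, but from neither alone. As an application, a network that learns one LAU per layer needs $n$ layers, at any width, to reproduce a sum of $n$ LAUs with generic parameters.

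## 1 INTRODUCTION

A trainable activation function lets a network choose its own nonlinearity. Sometimes this changes only the parametrization. The parameter of Swish can be moved into the adjacent weights, and a PReLU is a combination of two ReLUs. In both cases the trained network could have been written with the fixed activation.

The LAU paper (Anonymous, n.d.) studies the family

$$f(x;\alpha,\beta)=x\ln(1+\alpha\sigma(\beta x)),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}$$

It initializes every layer at Logmoid-1, which is the Logish function of Zhu et al. (2021), and learns one pair $(\alpha,\beta)$ per layer. The learned units usually outperform Logmoid-1. Here too $\beta$ can be moved into the weights. For $\alpha$ the question remains: *which learned units can be built exactly from given ones, if any finite depth and width are allowed?*

Although the weights are arbitrary real numbers, the answer depends on the arithmetic of $\alpha$. Our contributions are:

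1. We find two obstructions that hold at every depth and width. One is an invariant of Dehn type and the other is a congruence.
2. We give an exact construction with three hidden layers. It matches the obstructions whenever Logmoid-1 is available, which gives a complete classification in that case.
3. We determine the exact depth that one LAU per layer needs in order to reproduce $n$ generic per-neuron LAUs.

Section 2 reviews earlier work and Section 3 collects identities of the family. Section 4 states the main theorems, Section 5 applies them to learnable units, and Section 6 concludes. The two main proofs are in the appendices.

## 2 RELATED WORKS

### 2.1 APPROXIMATING ONE ACTIVATION BY ANOTHER

Zhang et al. (2024) show that a class of activations, which includes the Logmoids, approximates any ReLU network on bounded sets without extra width or depth. Tang & Townsend (2026) separate trainable rational activations from fixed smooth ones by approximation rates under bounded weights. The survey of Apicella et al. (2021) regards the gain in expressiveness from a few shape parameters as small.

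### 2.2 EXACT IDENTITIES BETWEEN NETWORKS

Vlačić & Bölcskei (2021) prove that all identities between tanh-type networks come from one-layer symmetries. Yamins & Nayebi (2026) exhibit an identity across layers for Softplus. Mijoski & Karbevski (2026) ask when a skip connection can be removed exactly. Each of these works keeps the activation fixed.

### 2.3 DISSECTIONS AND FUNCTIONAL TRANSCENDENCE

We borrow several classical ideas. Dehn (1903) used additive functionals to rule out tilings, and Monsky (1970) used valuations for the same purpose. Our formal identity resembles the signed tilings of Keating & King (1997). Its tiles are pairs of segments on a projective line, measured by cross-ratio, as in Beilinson et al. (1990). Our reduction of deep networks uses the theorem of Ax (1971), through a count in the style of the structure theorem of Risch (1979).

In summary:

1. Approximation results do not decide whether two members of (1) generate the same networks.
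2. We know of no earlier criterion, valid at all depths, for exact representation within a family of transcendental activations that are not rescalings of each other.

## 3 IDENTITIES OF THE LOGMOID FAMILY

Throughout, $\alpha>-1$, $\alpha\ne0$ and $\beta\neq0$. For $a>0$ put

$$h_a(x)=\ln\frac{1+ae^x}{1+e^x},\qquad g_a(x)=xh_a(x). \tag{2}$$

Then $f(x;\alpha,\beta)=g_{1+\alpha}(\beta x)/\beta$. We call $h_a$ the *gate*. It is bounded, with limits $0$ at $-\infty$ and $\ln a$ at $+\infty$. Direct substitution gives

$$h_{aa'}(u)=h_a(u)+h_{a'}(u+\ln a), \tag{3}$$

$$g_{aa'}(u)=g_a(u)+g_{a'}(u+\ln a)-\ln a\cdot h_{a'}(u+\ln a), \tag{4}$$

$$g_a(-u-\ln a)-g_a(u)=\ln a\cdot\big(h_a(u)-u-\ln a\big). \tag{5}$$

Fix a nonempty set $A=\{\alpha_1,\dots,\alpha_m\}$ of available parameters. Write $a_i=1+\alpha_i$, and let $G$ be the multiplicative group generated by the $a_i$.

Let $\mathcal N_0$ be the affine functions of $x\in\mathbb R$. Let $\mathcal N_{d+1}$ be the real span of $\mathcal N_d$ and all $g_{a_i}(u)$ with $u\in\mathcal N_d$. Thus $\mathcal N_d$ consists of the networks with $d$ hidden layers, arbitrary widths and skip connections. Put $\mathcal N(A)=\bigcup_d\mathcal N_d$. These functions are real analytic, so equality on an interval implies equality on $\mathbb R$.

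Our impossibility results also cover networks without skip connections. Our constructions use them.

**Proposition 1** *The following hold.*

*(1) If $a\in G$ and $u\in\mathcal N_d$, then $g_a(u),h_a(u)\in\mathcal N_{d+1}$.*

*(2) $h_\rho\in\mathcal N_2$ for every $\rho>0$.*

*(3) $g_b\in\mathcal N_1$ if and only if $b\in G$.*

*Proof.* (1) For $a=a_i$, use (5). Equations (3) and (4) extend the claim to products and inverses.

(2) For $a=a_1$ and $K>0$,

$$h_a(h_a(x)+\ln K)=\ln\frac{(1+aK)+(1+a^2K)e^x}{(1+K)+(1+aK)e^x}.$$

Up to a shift of $x$ and an additive constant, this is $h_\rho$ with $\rho=1+(a-1)^2K/(1+aK)^2$. (It is the classical series law for Ising couplings.) By (3), the numbers $\rho$ with $h_\rho\in\mathcal N_2$ form a group. This group contains an interval, so it is $(0,\infty)$.

(3) One direction is part (1). For the other, let $b\ne1$, move all terms of a one-layer representation of $g_b$ to one side, and differentiate twice. For $w\ne0$ and $a\neq1$, the second derivative of $g_a(wx+k)$ is meromorphic. It has residue $w$ where $wx+k+\ln a$ is an odd multiple of $\pi i$, residue $-w$ where $wx+k$ is one, and no other poles.

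The terms with $|w|=\omega$ therefore give the same finite pattern of residues on every line $\operatorname{Im}x=(2j+1)\pi/\omega$. All these patterns vanish. Otherwise, for the largest $\omega$ with a nonzero pattern, nothing could cancel it on the line $\operatorname{Im}x=\pi/\omega$.

Now sum the pattern for $\omega=1$ over the real parts lying in $\ln G$. Each available neuron contributes zero, since its two poles differ by an element of $\ln G$. The poles of the target have real parts $0$ and $-\ln b$. Hence $b\in G$. ∎

By part (2), any one Logmoid computes the gate of every other. Any obstruction must therefore come from multiplying the gate by $x$.

## 4 EXACT REPRESENTATION OF A LOGMOID

### 4.1 OBSTRUCTIONS AND CONSTRUCTION

Let $\alpha$ be the target parameter and put $b=1+\alpha$. Define a subring of $\mathbb R$ and an ideal of it by

$$\mathcal R=\mathbb Z[a_1^{\pm1},\dots,a_m^{\pm1},b^{\pm1}],\qquad \mathfrak a=\alpha_1\mathcal R+\dots+\alpha_m\mathcal R. \tag{6}$$

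Note that $a-1\in\mathfrak a$ for every $a\in G$.

**Theorem 1** *If $f(\cdot\,;\alpha,\beta)\in\mathcal N(A)$, then*

*(1) $b^n\in G$ for some $n\ge1$;*

*(2) $\alpha^k\in\mathfrak a$ for some $k\ge1$.*

Condition (1) says that $\ln(1+\alpha)$ is a rational combination of the $\ln(1+\alpha_i)$. Condition (2) says that every prime of $\mathcal R$ dividing all available parameters also divides $\alpha$. Appendix A contains the proof.

**Theorem 2** *If $b^n\in G$ for some $n\ge1$ and $\alpha\in\mathfrak a$, then $f(\cdot\,;\alpha,\beta)\in\mathcal N_3$.*

The depth does not depend on $n$ or $A$. Appendix B contains the proof.

### 4.2 NETWORKS CONTAINING LOGMOID-1

If $1\in A$, then $\mathfrak a=\mathcal R$ and the conditions of the two theorems coincide. This gives the main result.

**Theorem 3** *Suppose that $1\in A$. The following are equivalent.*

*(1) $f(\cdot\,;\alpha,\beta)$ is computed by a finite network with parameters in $A$.*

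*(2) It is computed by such a network with three hidden layers.*

*(3) $\ln(1+\alpha)\in V(A):=\operatorname{span}_{\mathbb Q}\{\ln(1+\alpha_1),\dots,\ln(1+\alpha_m)\}$.*

*In particular, Logmoid-1 alone computes $f(\cdot\,;\alpha,\beta)$ if and only if $\log_2(1+\alpha)\in\mathbb Q$.*

Replacing neurons one at a time, we get $\mathcal N(A)\subseteq\mathcal N(A')$ if and only if $V(A)\subseteq V(A')$, for any two sets containing 1. These network classes thus correspond exactly to the finite-dimensional rational subspaces of $\mathbb R$ that contain $\ln2$.

Table 1 gives examples. In its last row, the unit $\alpha=2$ is not needed for the rational span. Its role is to remove the obstruction at the prime 3.

Table 1: Exact representation of a target unit.

| Available $A$ | Target $\alpha$ | Representable | Reason |
|---|---|---|---|
| $\{1\}$ | $3$ | in one layer | $4\in G$ |
| $\{1\}$ | $2^{4/3}-1$ | in three layers, not in one | $b^3\in G$, $b\notin G$ |
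| $\{1\}$ | $2$ | at no depth | $\ln3/\ln2\notin\mathbb Q$ |
| $\{2\}$ | $1$ | at no depth | $\ln2/\ln3\notin\mathbb Q$ |
| $\{3\}$ | $1$ | at no depth | $1\notin3\,\mathbb Z[1/2]$ |
| $\{2,3\}$ | $1$ | in three layers, not in one | $2^2\in G$, $2\notin G$, $3-2\in\mathfrak a$ |

### 4.3 GENERIC PARAMETERS

For almost every set $A$ the answer is also complete, and depth produces no further units.

**Corollary 1** *If $\alpha_1,\dots,\alpha_m$ are algebraically independent over $\mathbb Q$, then $f(\cdot\,;\alpha,\beta)\in\mathcal N(A)$ if and only if $1+\alpha\in G$.*

*Proof.* Sufficiency is Proposition 1. Conversely, Theorem 1(1) gives $b=\prod_i\rho_i^{k_i}$ with $\rho_i=a_i^{1/n}$ and $k_i\in\mathbb Z$. The $\rho_i$ are algebraically independent. So there is a homomorphism $\mathbb Z[\rho_1^{\pm1},\dots,\rho_m^{\pm1}]\to\mathbb C$ that sends a chosen $\rho_j$ to a primitive $n$th root of unity and the others to 1. It kills $\mathfrak a$, and hence kills $b-1$ by Theorem 1(2). Thus $n\mid k_j$ for every $j$. ∎

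## 5 ONE LEARNABLE UNIT PER LAYER

To limit the number of parameters, the LAU paper shares $(\alpha,\beta)$ within each layer. Theorem 1 shows what this sharing costs in exact representation.

**Corollary 2** *Let $\ln(1+\alpha'_1),\dots,\ln(1+\alpha'_n)$ be linearly independent over $\mathbb Q$, as holds for almost every choice in $[1,5]^n$. Put*

$$F(x_1,\dots,x_n)=\sum_{j=1}^n f(x_j;\alpha'_j,1).$$

*Among networks with one freely chosen LAU per layer, arbitrary widths and skip connections, the least number of hidden layers needed to equal $F$ on a nonempty open set is $n$.*

*Proof.* One neuron in each of $n$ layers suffices. Conversely, let a network with $L$ layers and parameter set $A$ equal $F$ on an open set, and hence everywhere. Restricting to the coordinate axes gives $f(\cdot\,;\alpha'_j,1)\in\mathcal N(A)$ for every $j$. By Theorem 1(1), $n\le\dim V(A)\le L$. ∎

With one LAU per neuron, the same function needs a single hidden layer of $n$ neurons.

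## 6 CONCLUSIONS

We determined which Logmoids can be computed exactly from any finite set of units that contains Logmoid-1, and from any algebraically independent set. Outside a countable dense set of values, learning $\alpha$ produces a function that no finite Logmoid-1 network computes. On that countable set, three hidden layers suffice.

For other sets $A$, a gap remains between the conditions $\alpha^k\in\mathfrak a$ and $\alpha\in\mathfrak a$. For example, we do not know whether $\alpha=8$ computes $\alpha=2$. We also do not know whether two hidden layers suffice in Theorem 2, or whether its skip connections can be removed. Our results concern exact representation and make no claim about approximation rates or test accuracy.

## REFERENCES

Anonymous. LAU: A novel two-parameter learnable Logmoid activation unit. Manuscript under double-blind review, n.d.

Andrea Apicella, Francesco Donnarumma, Francesco Isgrò, and Roberto Prevete. A survey on modern trainable activation functions. *Neural Networks*, 138, 2021.

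James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

A. Beilinson, A. Goncharov, V. Schechtman, and A. Varchenko. Aomoto dilogarithms, mixed Hodge structures and motivic cohomology of pairs of triangles on the plane. In *The Grothendieck Festschrift I*. Birkhäuser, 1990.

Max Dehn. Über Zerlegung von Rechtecken in Rechtecke. *Mathematische Annalen*, 57:314–332, 1903.

Antonio Engler and Alexander Prestel. *Valued Fields*. Springer, 2005.

Kevin Keating and Jonathan King. Shape tiling. *Electronic Journal of Combinatorics*, 4(2):R12, 1997.

Antonij Mijoski and Marko Karbevski. Can an MLP absorb its skip connection exactly? *arXiv:2604.23705*, 2026.

Paul Monsky. On dividing a square into triangles. *American Mathematical Monthly*, 77(2):161–164, 1970.

Robert Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics*, 101(4):743–759, 1979.

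Maosen Tang and Alex Townsend. Rational neural networks have expressivity advantages. *arXiv:2602.12390*, 2026.

Verner Vlačić and Helmut Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

Dan Yamins and Aran Nayebi. Contravariance theory: Strong alignment for minimal solutions to hard tasks. *arXiv:2607.08561*, 2026.

Shijun Zhang, Jianfeng Lu, and Hongkai Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25, 2024.

Hegui Zhu, Huimin Zeng, Jinhai Liu, and Xiangde Zhang. Logish: A new nonlinear nonmonotonic activation function for convolutional neural network. *Neurocomputing*, 458:490–499, 2021.

## A PROOF OF THEOREM 1

We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem** *If real analytic functions $z_1,\dots,z_k$ on $\mathbb R$, with $k\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.*

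Let $\Lambda$ be the set of real analytic functions $u$ on $\mathbb R$ with two properties:

- $e^u$ is algebraic over $\mathbb R(e^x)$;
- for some rational number $q(u)$, the function $u-q(u)x$ has finite limits at $\pm\infty$.

This is a $\mathbb Q$-vector space containing $x$ and all constants. If $u\in\Lambda$, then $h_a(u)\in\Lambda$ and $q(h_a(u))=0$.

### A.1 REDUCTION TO A QUADRATIC IDENTITY

**Lemma 1** *If $g_b\in\mathcal N(A)$, there are finitely many $\lambda_i\in\mathbb R$, $c_i\in G$ and $\bar u_i\in\Lambda$ such that*

$$x\,h_b(x)=\sum_i\lambda_i\,\bar u_i\,h_{c_i}(\bar u_i)+(\text{an affine function of }x). \tag{7}$$

*Proof.* Order the neurons of a representation as $y_i=u_i\eta_i$ for $1\le i\le N$. Here $\eta_i=h_{c_i}(u_i)$, and $u_i$ is a real combination of $1,x,y_1,\dots,y_{i-1}$. Put $u_0=x$, $c_0=b$ and $\eta_0=h_b(x)$.

*Step 1: independence.* Consider the list $u_0,\eta_0,u_1,\eta_1,\dots,u_N,\eta_N$. Call a term *old* if it is a real constant plus a rational combination of earlier terms, and *new* otherwise. Suppose there are $k$ new terms, and consider the $k+1$ functions

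$$x,\qquad e^{u_i}\ \ (u_i\text{ new}),\qquad \eta_i\ \ (\eta_i\text{ new}). \tag{8}$$

Every term, and its exponential, is algebraic over the field that (8) generates over $\mathbb R$. This follows by induction along the list, from three facts:

- $u_i$ is a polynomial in $x$ and earlier gates;
- $e^{\eta_i}$ is rational in $e^{u_i}$;
- an old term and its exponential are algebraic over the earlier terms and their exponentials.

Applying Ax's theorem to the new terms shows that the functions (8) are algebraically independent over $\mathbb R$.

*Step 2: making the new preactivations free variables.* Let $\gamma=(\gamma_1,\dots,\gamma_r)$ list the new $u_i$, with $\gamma_1=x$. Write

$$u_i=\phi_i(\gamma)+C_i+\sum_{j<i}q_{ij}\eta_j, \tag{9}$$

where $\phi_i$ is a rational linear form, $C_i\in\mathbb R$ and $q_{ij}\in\mathbb Q$. For a new $u_i$, use the trivial expression. For $s\in\mathbb R^r$ define recursively

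$$U_i(s)=\phi_i(s)+C_i+\sum_{j<i}q_{ij}H_j(s),\qquad H_i=h_{c_i}(U_i).$$

Then $U_i(\gamma)=u_i$ and $H_i(\gamma)=\eta_i$. All $e^{U_i}$ and $e^{H_i}$ are algebraic over $\mathbb R(e^{s_1},\dots,e^{s_r})$.

We claim that every relation $\sum p_iu_i+\sum p_i'\eta_i=C$ with rational $p_i,p_i'$ also holds for the $U_i,H_i$ on $\mathbb R^r$. Put

$$\Theta=\exp\Big(\sum p_iU_i+\sum p_i'H_i-C\Big)-1.$$

Analytic functions on $\mathbb R^r$ form an integral domain. So if $\Theta\not\equiv0$, it satisfies an equation $\sum_jP_j(e^{s_1},\dots,e^{s_r})\Theta^j=0$ with polynomials $P_j$ and $P_0\ne0$. Substituting $s=\gamma$ gives $P_0(e^{\gamma_1},\dots,e^{\gamma_r})=0$, contrary to Step 1. This proves the claim.

Apply the claim to the expression of an old $\eta_i$ through new terms. Since all $H_j$ are bounded, no coordinate of $s$ can occur in it. So every old gate is an affine function of the new gates, and the same formula holds for the $H_j$.

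*Step 3: sending the extra variables to infinity.* Choose $\omega=(0,\omega_2,\dots,\omega_r)$ with $\omega_2,\dots,\omega_r$ linearly independent over $\mathbb Q$. Put $s=(x,0,\dots,0)+M\omega$ and let $M\to+\infty$. By induction on $i$, each $H_i$ has a pointwise limit $\bar\eta_i\in\Lambda$, in one of two ways.

(a) If $\phi_i(\omega)\ne0$, then $U_i\to\pm\infty$, and $\bar\eta_i$ is the constant $0$ or $\ln c_i$.

(b) If $\phi_i(\omega)=0$, then $\phi_i(s)=q_is_1$ with $q_i\in\mathbb Q$. Hence $U_i\to\bar u_i:=q_ix+C_i+\sum_jq_{ij}\bar\eta_j\in\Lambda$, and $\bar\eta_i=h_{c_i}(\bar u_i)$.

By Step 1, $x$ and the new gates generate a polynomial ring. Define an $\mathbb R$-algebra homomorphism $\pi$ on it by $\pi(x)=x$ and $\pi(\eta_i)=\bar\eta_i$ for the new gates. By Step 2, the ring contains the old gates, and $\pi(\eta_i)=\bar\eta_i$ holds for them too.

In case (a), $\pi(y_i)$ is a constant multiple of $\pi(u_i)$. It thus lies in the span of $1$, $x$ and the earlier $\pi(y_j)$. In case (b), equation (9) gives $\pi(u_i)=\bar u_i$, so $\pi(y_i)=\bar u_ih_{c_i}(\bar u_i)$. Finally, $\pi(x\eta_0)=xh_b(x)$. Applying $\pi$ to the given representation yields (7). ∎

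**Lemma 2** *If (7) holds and $\xi:\Lambda\to\mathbb R$ is $\mathbb Q$-linear and vanishes on constants, then*

$$\xi(x)\,\xi(h_b(x))=\sum_i\lambda_i\,\xi(\bar u_i)\,\xi(h_{c_i}(\bar u_i)). \tag{10}$$

*Proof.* Choose a basis $z_1,\dots,z_k$, modulo constants, of the rational span of the factors in (7). Their exponentials generate a field of transcendence degree at most 1. By Ax's theorem, the $z_j$ are algebraically independent over $\mathbb R$. So (7) is an identity of polynomials in the $z_j$. Take its homogeneous part of degree two and substitute $\xi(z_j)$ for $z_j$. ∎

### A.2 THE DEHN OBSTRUCTION

Suppose that $\ln b$ is not in the rational span of $\ln G$. Choose a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb Q$ with $\chi(\ln G)=0$ and $\chi(\ln b)=1$. For $u\in\Lambda$, let $J(u)$ be the limit of $u-q(u)x$ at $+\infty$ minus its limit at $-\infty$.

Apply (10) to $\xi=Mq+\chi\circ J$ for $M\in\mathbb R$, and compare the coefficients of $M$. Since $q$ vanishes on gates,

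$$1=\sum_i\lambda_i\,q(\bar u_i)\,\chi\big(J(h_{c_i}(\bar u_i))\big).$$

If $q(\bar u_i)\neq0$, then $\bar u_i$ tends to opposite infinities at the two ends of $\mathbb R$, so $J(h_{c_i}(\bar u_i))=\pm\ln c_i$. Every term on the right is therefore zero. This contradiction proves Theorem 1(1).

### A.3 THE CONGRUENCE OBSTRUCTION

Suppose that no power of $b-1$ lies in $\mathfrak a$. Then some prime ideal $\mathfrak p\supseteq\mathfrak a$ of $\mathcal R$ omits $b-1$. We use three standard facts about valuations (Engler & Prestel, 2005).

- By Chevalley's theorem, $\mathbb C$ has a valuation $v$ that is nonnegative on $\mathcal R$ and is positive there exactly on $\mathfrak p$.
- Its Gauss extension to $\mathbb C(t)$ has the same value group, and the residue $\bar t$ is transcendental over the residue field $\kappa$ of $\mathbb C$.
- The valuation extends to an algebraic closure $\Omega$ of $\mathbb C(t)$. The value group stays the same, because it is already divisible.

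Both $\kappa$ and the residue field $\kappa'$ of $\Omega$ are algebraically closed. So $W=\kappa'^{\times}/\kappa^{\times}$ is uniquely divisible. We write it additively, as a $\mathbb Q$-vector space.

Embed the field $\mathbb R(e^u:u\in\Lambda)$ in $\Omega$ over $\mathbb R$, with $e^x\mapsto t$. For $u\in\Lambda$, choose $C\in\mathbb C^\times$ with $v(Ce^u)=0$. Let $\operatorname{red}(u)\in W$ be the class of the residue of $Ce^u$. This class does not depend on $C$. The map $\operatorname{red}$ is additive, hence $\mathbb Q$-linear, and it vanishes on constants.

For $a\in G$ we have $v(a-1)>0$ and

$$e^{h_a(u)}=1+\frac{a-1}{1+e^{-u}}.$$

If $v(1+e^{-u})\le0$, then $e^{h_a(u)}$ has residue $1$. Otherwise $e^u$ has residue $-1$. So $\operatorname{red}$ kills at least one factor of each product on the right of (7).

On the left of (7), $\operatorname{red}(x)$ and $\operatorname{red}(h_b(x))$ are the classes of $\bar t$ and $(1+\bar b\bar t)/(1+\bar t)$. Both are nonzero, since $\bar b\ne1$. Choose a linear functional $W\to\mathbb Q$ that vanishes on neither. Its composition with $\operatorname{red}$ violates (10). This proves Theorem 1(2). ∎

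## B PROOF OF THEOREM 2

By Proposition 1 we may assume $b\notin G$. The hypotheses are unchanged when $b$ is replaced by $1/b$. So is the conclusion, by (4) and Proposition 1(2). We therefore assume $b<1$.

We first prove a formal identity. We then realize it on bounded preactivations, and finally pass to the input $x$.

### B.1 A FORMAL IDENTITY ON THE PROJECTIVE LINE

Take an indeterminate $L_p$ for each $p\in\mathbb R\cup\{\infty\}$. Real Möbius maps act on polynomials in these indeterminates by $\gamma L_p=L_{\gamma(p)}$. Write $X_\tau$ for $z\mapsto z+\tau$ and $Y_d$ for $z\mapsto dz$. Put

$$\ell_p=L_p-L_\infty,\qquad E_a=\ell_0(\ell_a-\ell_1).$$

Let $\mathcal S$ be the rational span of all $\gamma E_a$ with $a\in G$. It is invariant under Möbius maps, and $\equiv$ denotes congruence modulo $\mathcal S$. For distinct points $p,q,r,s$,

$$(L_p-L_q)(L_s-L_r)\in\mathcal S\quad\text{whenever}\quad\frac{(s-p)(r-q)}{(r-p)(s-q)}\in G. \tag{11}$$

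**Lemma 3** *Under the hypotheses of Theorem 2, $E_b\in\mathcal S$.*

*Proof.* Write $E=E_b$.

*Step 1: $X_\tau E\equiv E$ for all $\tau\in\mathfrak a$.* For distinct reals $p,r,s$, put $[p;r,s]=\ell_p(\ell_s-\ell_r)$, and call $(s-p)/(r-p)$ its ratio. By (11), moving one of the three points preserves the class of $[p;r,s]$ if the ratio changes by a factor in $G$.

Let $a\in G$. Starting from $E=[0;1,b]$, we get

$$E\equiv[0;1,ab]\equiv[0;a,ab],\qquad E\equiv[0;1,ab]\equiv[p';1,ab],\qquad E\equiv[0;a,b]\equiv[p'';a,b],$$

where $p'$ and $p''$ are chosen to restore the ratio $b$. The points in each bracket are finite and distinct, because $b\notin G$.

Let $\Delta$ be the group of affine maps that fix the class of $E$. Put $\theta_i=\alpha_i/\alpha$. With $a=a_i$, the three chains show that $\Delta$ contains the following dilations:

- centre $0$ and factor $a_i$;
- centre $1$ and factor $(a_ib-1)/(b-1)=1+b\theta_i$;
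- centre $b$ and factor $(b-a_i)/(b-1)=1-\theta_i$.

By conjugation, the additive group $T=\{\tau:X_\tau\in\Delta\}$ is a module over the ring $\mathcal R'$ generated by $G$ and all $\theta_i$ and $b\theta_i$. Commutators of the first two kinds of dilation give $\alpha_i\,b\theta_j\in T$ for all $i,j$.

Since $b^n\in G$, the ring $\mathcal R'[b]$ contains $\mathcal R$ and is integral over $\mathcal R'$. Since $\alpha\in\mathfrak a$, the $\theta_j$ generate the unit ideal of $\mathcal R'[b]$. By the lying-over theorem, they also generate the unit ideal of $\mathcal R'$.

Write $1=\sum r_j\theta_j$ with $r_j\in\mathcal R'$. Then $b=\sum r_j\,b\theta_j\in\mathcal R'$, so $\mathcal R\subseteq\mathcal R'$. Likewise $\alpha_ib=\sum r_j\,\alpha_ib\theta_j\in T$. Hence $\mathfrak a\subseteq T$.

*Step 2: $\ell_\tau\ell_{\tau+1}\equiv\ell_0\ell_1$ for all $\tau\in(b-1)\mathcal R$.* Call a class *periodic* if every $X_\tau$ with $\tau\in\mathfrak a$ fixes it. Let $\Gamma$ be the group generated by $G$ and $b$. It spans $\mathcal R$ additively.

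Let $E(p,d)=[p;p+d,p+bd]$, the image of $E$ under $z\mapsto p+dz$. For $d\in\pm\Gamma$ we have $d\mathfrak a=\mathfrak a$, so Step 1 gives

$$E(p+\tau,ad)\equiv E(p,d)\qquad(\tau\in\mathfrak a,\ a\in G). \tag{12}$$

In particular, $\ell_0(\ell_{bd}-\ell_d)$ is periodic. Also $\ell_0(\ell_{ad}-\ell_d)\equiv0$ for $a\in G$. By telescoping, $\ell_0\ell_d-\ell_0\ell_1$ is periodic for every $d\in\Gamma$.

Let $\delta(\tau)$ be the class of $(X_\tau-1)(\ell_0\ell_1)$. For $d\in\Gamma$ and $\tau=(1-b)d\in\mathfrak a$, we obtain

$$\delta(\tau)\equiv(X_\tau-1)(\ell_0\ell_{bd})=\ell_\tau\ell_d-\ell_0\ell_{bd}=E(d,-d)-E(0,d). \tag{13}$$

So $\delta((1-b)d)$ is periodic. The identity $\delta(\tau+\tau')=\delta(\tau)+X_\tau\delta(\tau')$ now shows that $\varepsilon(r)=\delta((1-b)r)$ is additive on $\mathcal R$.

By (12) and (13), $\varepsilon(ad)=\varepsilon(d)$ for $a\in G$ and $d\in\Gamma$. Hence $\varepsilon$ vanishes on $\mathfrak a$. Every element of $\Gamma$ is congruent to 1 modulo $\mathfrak a$, so it remains to show $\varepsilon(1)=0$. With $a=b^n$,

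$$n\,\varepsilon(1)=\varepsilon(1+b+\dots+b^{n-1})=\delta(1-a)\equiv[1;0,1-a]+[1-a;1,2-a]\equiv0,$$

because the last two brackets have ratios $a$ and $1/a$. This proves Step 2.

*Step 3: $Y_bE\equiv E$.* Let $\tau\in(b-1)\mathcal R$ and $u=1+\tau$ both be nonzero. Apply $z\mapsto\tau u/z$ to the congruence $\ell_\tau\ell_u\equiv\ell_0\ell_1$. This gives

$$(\ell_u-\ell_0)(\ell_\tau-\ell_0)\equiv-\ell_0(\ell_{\tau u}-\ell_0).$$

Expanding and using Step 2 again, we get $\ell_0(\ell_{\tau u}-\ell_\tau)\equiv\ell_0(\ell_u-\ell_1)$. This is a relation of Steinberg type:

$$Y_{u-1}E_u\equiv E_u. \tag{14}$$

We use it for $u=b,\ 1/b,\ 2-b,\ b(2-b)$. The corresponding values of $u-1$ are $b-1,\ (1-b)/b,\ 1-b,\ -(b-1)^2$. Note that the operators $Y_d$ commute.

Since $E_{1/b}=-Y_{1/b}E$, the first two cases show that $Y_{b-1}$ and $Y_{(1-b)/b}$ fix the class of $E$. So does their quotient $Y_{-b}$.

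By the last two cases, the operator $Z=(Y_{1-b}-1)(Y_{-(b-1)^2}-1)$ kills the classes of $E_{2-b}$ and $E_{b(2-b)}$. Since $E_{b(2-b)}-E_{2-b}=Y_{2-b}E$, it kills the class of $E$. As $Y_{b-1}E\equiv E$, it follows that

$$0\equiv ZE\equiv(Y_{-1}-1)^2E=2(E-Y_{-1}E).$$

Thus $Y_{-1}$ fixes the class of $E$, and so does $Y_b=Y_{-1}Y_{-b}$. Finally,

$$nE\equiv\sum_{j=0}^{n-1}Y_{b^j}E=E_{b^n}\equiv0.\qquad∎$$

### B.2 REALIZATION ON BOUNDED PREACTIVATIONS

Put $t=e^x$. Call a real rational function $\mu(t)$ of degree at most one *admissible* if it has no zero or pole on $[0,\infty]$. Then $\mu=C(1+pt)/(1+qt)$ with $p,q>0$. So $\ln|\mu|\in\mathcal N_2$ by Proposition 1(2).

Let $G^*$ be the set of $a>0$ such that $g_a(\ln\mu)\in\mathcal N_3$ for every positive admissible $\mu$. It contains $G$ by Proposition 1(1). For such $\mu$ and any $a>0$, the function $(1+a\mu)/(1+\mu)$ is admissible, so $h_a(\ln\mu)\in\mathcal N_2$. Equation (4) now shows that $G^*$ is a group.

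**Lemma 4** *If $a\in G^*$, and both $\mu$ and $\nu=(1+a\mu)/(1+\mu)$ are admissible, then $\ln|\mu|\cdot\ln|\nu|\in\mathcal N_3$.*

*Proof.* We may assume $a\neq1$. If $\mu>0$, the claim is the definition of $G^*$.

If $\nu<0$, put $w=\ln(-\nu)$. Solving for $\mu$ gives $\ln|\mu|=-\ln a-h_{1/a}(w)$. The product is then $-w\ln a-g_{1/a}(w)\in\mathcal N_3$.

Suppose that $\mu<0<\nu$. On $[0,\infty]$, the values of $\mu$ form a compact subset of $(-\infty,0)$, and $1+\mu$ and $1+a\mu$ have the same constant sign. Choose $a'\in G$ so large or so small that $1+a'\mu$ has the opposite sign. Then

$$\nu=\frac{1+a\mu}{1+a'\mu}\cdot\frac{1+a'\mu}{1+\mu}$$

is a product of two negative admissible functions. Apply the previous case to the pairs $(a/a',\,a'\mu)$ and $(a',\,\mu)$, and add. ∎

**Lemma 5** *We have $b\in G^*$.*

*Proof.* By Lemma 3, there is a finite identity

$$\ell_0(\ell_{-1}-\ell_{-1/b})=Y_{-1/b}E_b=\sum_jq_j\,\gamma_jE_{c_j},\qquad q_j\in\mathbb Q,\ c_j\in G. \tag{15}$$

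Let $\mu$ be positive and admissible, and put $w=\ln\mu$. Choose $a\in G$ so large that $z=a\mu(t)$ exceeds every finite point occurring in (15), for all $t\in[0,\infty]$. Substitute $L_\infty=0$ and $L_p=\ln(z-p)$.

Put $\mu_j=-\gamma_j^{-1}(z)$. Comparing zeros and poles, the two factors of $\gamma_jE_{c_j}$ become, up to additive constants,

$$\ln|\mu_j|\qquad\text{and}\qquad\ln\left|\frac{1+\mu_j/c_j}{1+\mu_j}\right|.$$

Both rational functions are admissible by the choice of $a$. By Lemma 4, the right side of (15) lies in $\mathcal N_3$.

The left side becomes $(w+\ln a)(\ln b-h_b(w+\ln a))$. Hence $w\,h_b(w+\ln a)\in\mathcal N_3$. By (3),

$$h_b(w)=h_b(w+\ln a)-h_a(w+\ln b)+h_a(w).$$

Multiplying by $w$ and using Proposition 1(1) gives $g_b(w)\in\mathcal N_3$. ∎

### B.3 PASSING TO THE INPUT

Put $a=b^n\in G$ and $b'=b^{n-1}$. Then $n\ge2$ and $b,b'\in G^*$. For $K>0$ define

$$P=(1+Kt)(1+t),\qquad Q=(1+bKt)(1+b't),$$

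$$\mu=\frac{Q-P}{t\,(aP-Q)}=\frac{(b-1)K+(b'-1)+(a-1)Kt}{(a-1)+\big((a-b)K+a-b'\big)t}.$$

The four coefficients on the right are negative, so $\mu$ is positive and admissible. Let $u=x+\ln\mu\in\mathcal N_2$. Then $(1+ae^u)/(1+e^u)=Q/P$, and therefore

$$(x+\ln\mu)\big(h_b(x+\ln K)+h_{b'}(x)\big)=g_a(u)\in\mathcal N_3. \tag{16}$$

We claim that the two products containing $\ln\mu$ lie in $\mathcal N_3$. If $K=b'$ or $K=1/b$, then $\mu$ is constant and Proposition 1(2) applies. Otherwise, substitution gives

$$\mu(-1/K)=K,\qquad\mu(-1/(bK))=K/b',\qquad\mu(-1)=1,\qquad\mu(-1/b')=1/b.$$

Comparing zeros and poles, there are nonzero constants $C,C'$ with

$$\frac{1+bKt}{1+Kt}=C\,\frac{1-b'\mu/K}{1-\mu/K},\qquad\frac{1+b't}{1+t}=C'\,\frac{1-b\mu}{1-\mu}.$$

The claim follows from Lemma 4, applied to the pairs $(b',\,-\mu/K)$ and $(b,\,-\mu)$.

By (16), $x\big(h_b(x+\ln K)+h_{b'}(x)\big)\in\mathcal N_3$ for every $K>0$. Subtracting the case $K=1$ gives

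$$x\,h_b(x+\ln K)-g_b(x)\in\mathcal N_3.$$

Sum this over $K=1,b,\dots,b^{n-1}$. By (3), the sum is $g_a(x)-n\,g_b(x)$. Since $g_a\in\mathcal N_1$, we conclude that $g_b\in\mathcal N_3$. ∎
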